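# The Sharp FDR Rate of the Benjamini–Hochberg Procedure for Two-Sided Gaussian Tests with Any Number of Null Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei [2026a] showed that the Benjamini–Hochberg procedure at level $q$ can have false discovery rate of order $q\sqrt L$, where $L=\log(1/q)$, for two-sided Gaussian tests driven by one common factor. We determine how the worst case grows with the number of factors. Suppose that the null statistics load on $d$ factors and carry independent noise with variance bounded below, and that the Gaussian nonnull statistics are otherwise unrestricted. We prove that the worst-case FDR has order

$$q\sqrt{L\,\min\{L,\ \log(e+d/L)\}},$$

uniformly in $d$ and $q\le 1/e$. The one-factor order therefore persists exactly when $d=O(L)$, and the largest possible order $qL$ is reached exactly when $d$ is at least a power of $1/q$. For $d=o(L)$ we also find the leading constant. It is $1/\sqrt\pi$, twice Lei's constant, and equicorrelated nulls attain it.

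## 1 Introduction

Let $T\sim N(\boldsymbol\theta,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is a correlation matrix. The hypothesis $H_i:\theta_i=0$ is tested with

$$P_i=p(|T_i|),\qquad p(y)=2\overline\Phi(y),$$

where $\overline\Phi$ is the standard normal survival function. Its density is denoted by $\phi$. At level $q$, the BH procedure [Benjamini and Hochberg, 1995] finds the largest integer $R\ge0$ such that at least $R$ p-values are at most $qR/m$, and rejects those $R$ hypotheses. Write $\mathcal H_0$ for the set of true nulls, FDP for the number of rejected true nulls divided by $R\vee1$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. Throughout,

$$0<q\le 1/e,\qquad L=\log(1/q).$$

Dobriban [2026] discovered that the FDR can exceed $q$. Lei [2026a] then constructed one-factor models with FDR at least $\{1/(2\sqrt\pi)-o(1)\}q\sqrt L$. The revised paper [Lei, 2026b] proves that this constant is optimal for one-factor models, and its Conjecture 1 asserts optimality over all Gaussian models. Wei [2026] confirmed the constant when all statistics follow a $d$-factor model with $d\log L=o(\sqrt L)$. Using the FDR-linking theorem of Su [2018], Wei [2026, Theorem 2.1] also proved that, for every $m$, $\boldsymbol\theta$ and $\Sigma$,

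$$\mathrm{FDR}(\mathrm{BH}_q)\le e\,qL. \tag{1}$$

We ask how much dependence the nulls need in order to produce each rate between $q\sqrt L$ and $qL$. Fix $\sigma\in(0,1)$. Let $\mathcal C_d$ be the class of Gaussian models, of any size $m$, whose true nulls can be written as

$$T_i=\langle a_i,Z\rangle+s_i\varepsilon_i,\qquad s_i=\sqrt{1-|a_i|^2}\ge\sigma,\qquad i\in\mathcal H_0. \tag{2}$$

Here $Z\sim N(0,I_d)$, and the $\varepsilon_i$ are iid standard normals, independent of the pair formed by $Z$ and the vector of nonnull statistics. Nothing more is assumed about the nonnull means or correlations. Put

$$W_d(q)=\sup_{\mathcal C_d}\mathrm{FDR}(\mathrm{BH}_q),\qquad \ell=\min\{L,\ \log(e+d/L)\}.$$

Theorems 1 and 2 give universal constants $c,C>0$ such that, for all $d\ge1$ and $q\le1/e$,

$$c\,q\sqrt{L\ell}\ \le\ W_d(q)\ \le\ \frac C\sigma\,q\sqrt{L\ell}. \tag{3}$$

They also give

$$W_d(q)=\Big\{\frac1{\sqrt\pi}+o(1)\Big\}q\sqrt L\qquad\text{as }q\downarrow0\text{ with }1\le d=o(L). \tag{4}$$

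Thus the rate $q\sqrt L$ is exceeded as soon as $d/L\to\infty$, and no sooner. For example, $d\asymp L^2$ gives $q\sqrt{L\log L}$, and $d\asymp\exp(L^\kappa)$ gives $qL^{(1+\kappa)/2}$ for $0<\kappa\le1$. At the endpoint $\kappa=1$, the lower bound matches (1) in order. The two-sided case of Lei's conjecture already fails at $d=1$, by (4).

The lower bound keeps Lei's weakly loaded nulls. Its new components are a nonnull block that places the BH cutoff at an essentially arbitrary function of $Z$, and a choice of loadings for which the best cutoff has about $\sqrt{L\ell}$ distinguishable values. The upper bound rests on a truncated maximal inequality for the Ornstein–Uhlenbeck semigroup.

## 2 Lower bound

### 2.1 Construction

**The null block.** Let $A$ be a finitely supported random vector in $\mathbb R^d$ with the same law as $-A$. For a large number $U$, the nulls have loadings $a/U$, with $a$ ranging over the support of $A$. The limiting proportions are given by the law of $A$. Define

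$$\lambda_x(a,z)=e^{x\langle a,z\rangle-x^2|a|^2/2},\qquad \Lambda_x(z)=\mathbb E\lambda_x(A,z),\qquad \Lambda^*(z)=\max_{0\le x\le1}\Lambda_x(z).$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Then $Q_x=\Lambda_x\gamma$ is the law of $Z+xA$, for $A$ independent of $Z$.

**The nonnull block.** This block is a union of *probes*. A probe has a center $z_0\in\mathbb R^d$, a height $h\in(0,2]$, a slope $\epsilon>0$ and a large location $v$. Its tuning parameters are $\beta\in(1/2,1)$, an integer $J$ and a finite set $\mathcal G\subset[0,\infty)$. Put

$$\alpha=1-\beta,\qquad b=\beta v,\qquad n=\lceil1/\overline\Phi(b)\rceil,\qquad v'=\sqrt{v^2-\epsilon^2}.$$

Take fresh independent standard normals $\xi_1,\dots,\xi_n$ and set $X_l=e^{v'(\xi_l-b)}$. Divide $\{1,\dots,n\}$ into $J$ groups whose sizes differ by at most one. Number the vectors of $\mathcal G^J$ by $k=1,\dots,N$. Let $c_{kl}$ be the entry of the $k$th vector for the group containing $l$, and put $v_k=v+k$.

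For every $(k,l)$ with $c_{kl}>0$ and each of the $2d$ signed coordinate vectors $\omega$, define a statistic and a weight by

$$Y_{kl\omega}=v_k+\frac1v\Big\{\log\frac{X_l}{c_{kl}}+\epsilon\langle\omega,Z-z_0\rangle\Big\},\qquad w_{kl\omega}=\frac{h\alpha\,c_{kl}\,p(v_k)}{2dq}. \tag{5}$$

Each $Y_{kl\omega}$ is Gaussian with variance one and mean $\alpha v+O(1)$, so it is a nonnull for large $v$. A model of size $m$ contains $\lfloor mw_{kl\omega}\rfloor$ copies of it. All coordinates not used by a probe are nulls. The contribution of a probe to the BH comparison at cutoff $y$ is measured by

$$G(y)=\frac q{p(y)}\sum_{k,l,\omega}w_{kl\omega}\mathbf 1\{|Y_{kl\omega}|\ge y\}.$$

Each $k$ should be viewed as a guess of the largest values among the $X_l$. A correct guess cancels the noise in (5), leaving only the dependence on $Z$. The weights ensure that no other guess makes $G$ appreciably larger.

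### 2.2 Proof of the lower bound

We use the Mills bounds $y<\phi(y)/\overline\Phi(y)<y+1/y$ for $y>0$. They imply that

$$p(y)e^{y^2/2}\ \text{ is decreasing on }[0,\infty)\text{ and is at most }1. \tag{6}$$

For a null with loading $a$, put $s=\sqrt{1-|a|^2}$ and $w=\langle a/|a|,z\rangle$, using any unit vector if $a=0$. Its conditional density at $y$ given $Z=z$, divided by $\phi(y)$, is

$$f_{a,y}(z)=\frac{\phi\{(w-|a|y)/s\}}{s\,\phi(w)}\le\frac{\lambda_y(a,z)}s. \tag{7}$$

Finally, $\log\lambda_x(a,z)$ has second derivative $-|a|^2$ in $x$. Hence

$$\lambda_x(a,z)\le2\{\lambda_{x'}(a,z)+\lambda_{x''}(a,z)\}\quad\text{if }x'\le x\le x''\text{ and }(x''-x')|a|\le1. \tag{8}$$

The first lemma is the multifactor form of Lei [2026b, Lemma 2.11].

**Lemma 1.** *Let $T^U$ be a null statistic with random loading $A/U$. As $U\to\infty$,*

$$\frac{\mathbb P(|T^U|\ge y\mid Z=z)}{p(y)}-\Lambda_{y/U}(z)\to0,$$

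*uniformly over $y\ge0$ and over $z$ in compact sets.*

*Proof.* By (7), $f_{a/U,\,xU}(z)\to\lambda_x(a,z)$ uniformly over $x\in\mathbb R$ and bounded $z$. The tail ratio therefore equals $\mathbb E\{\Lambda_{\zeta/U}(z)\mid|\zeta|\ge y\}+o(1)$, where $\zeta\sim N(0,1)$. The function $x\mapsto\Lambda_x(z)$ is even, and it is Lipschitz uniformly over bounded $z$. By (6), $\mathbb E(|\zeta|-y\mid|\zeta|\ge y)\le2$, which gives the claim. □

We next analyze a single probe. The sum $\sum_lX_l$ is the partition function of a random energy model close to its critical temperature; see Bovier, Kurkova and Löwe [2002] for the fluctuations of such sums. We derive the few facts needed.

**Lemma 2.** *Fix $z_0,h,\epsilon$ and $\tau\in(0,1)$, and put $\Delta=\epsilon\|Z-z_0\|_\infty$. There are $\beta,J,\mathcal G$ with the following properties. The total weight of the probe tends to zero as $v\to\infty$. For all large $v$ there is an event of probability at least $1-\tau$, determined by $(\xi_l)$, on which*

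$$\Big|\sup_{y\in I}G(y)-he^{-\Delta}\Big|\le\tau,\qquad \sup_{y\in[0,\infty)\setminus I}G(y)\le\tau,\qquad I=[v,v+N+1],$$

*whenever $\Delta\le1/(4d)$.*

*Proof. Step 1: the parameters.* The density of $\log X_1$ at $t$, multiplied by $n$, is

$$\frac{n\phi(b)}{v'}\exp\Big(-\frac{bt}{v'}-\frac{t^2}{2v'^2}\Big)\longrightarrow\beta e^{-\beta t}\qquad(v\to\infty).$$

For fixed $s>0$ and $j=1,2$, dominated convergence gives

$$n\mathbb P(X_1>s)\to s^{-\beta},\qquad n\mathbb E[X_1^j\mathbf 1\{X_1\le s\}]\to\frac{\beta s^{j-\beta}}{j-\beta}.$$

Take $s_+=\alpha^{-1/2}$. The sum $\alpha\sum_lX_l\mathbf 1\{X_l\le s_+\}$ has limiting mean $\beta s_+^\alpha$ and limiting variance at most $\alpha^2s_+^{1+\alpha}$. As $\beta\uparrow1$ these tend to $1$ and $0$, and $s_+^{-\beta}\to0$.

For $s_-\in(0,1)$, call $l$ *large* if $X_l>s_-$. The other indices contribute limiting mean $\beta s_-^\alpha$ to $\alpha\sum_lX_l$. The expected number of pairs of large indices in a common group is at most $s_-^{-2\beta}/J+o(1)$. Also, $n\overline\Phi(b+1)\to0$.

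Choose first $\beta$ close to one, then $s_-$ small, and then $J$ large. By the Markov and Chebyshev inequalities, for all large $v$ the following hold with probability at least $1-\tau/2$:

- (a) $\max_lX_l\le s_+$ and $\min_l\xi_l\ge-b-1$;
- (b) $\alpha\sum_lX_l\le1+\tau/8$ and $\alpha\sum_{l\text{ large}}X_l\ge1-\tau/8$;
- (c) no group contains two large indices.

Let $\mathcal G$ be a finite set that contains $0$ and meets $[(1-\tau/8)s,s]$ for every $s\in[s_-,s_+]$. The number $N$ of guesses does not depend on $v$. The total weight is $O(np(v))$, which tends to zero because $\beta<1$.

*Step 2: guess $k$ matters only near $v_k$.* Write $G=\sum_kG_k$. In this step $C$ denotes constants independent of $v$ and $Z$. Put $y_0=v_k-v^{-1/2}$. If $\Delta\le1/(4d)$, then $|Y_{kl\omega}|\le\vartheta+|\xi_l|$, where $\vartheta=v_k-b+C/v$. By (6),

$$\sup_{0\le y\le y_0}G_k(y)\le Ce^{-v_k^2/2}\sum_l\exp\big\{\min(\vartheta+|\xi_l|,y_0)^2/2\big\}. \tag{9}$$

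For large $v$ we have $1\le\vartheta\le y_0$, and each summand has expectation at most

$$\int_0^{y_0-\vartheta}e^{\vartheta^2/2+\vartheta t}\,dt+e^{y_0^2/2}p(y_0-\vartheta)\le2e^{\vartheta y_0-\vartheta^2/2}.$$

Now $n\le Cve^{b^2/2}$ and $b^2=(v_k-\vartheta)^2+O(1)$. The right side of (9) therefore has expectation at most

$$Cve^{-\vartheta(v_k-y_0)}\le Cve^{-\alpha\sqrt v}.$$

With probability tending to one it is at most $1/v$ for every $k$. The event in the lemma is the intersection of this event with (a)–(c).

On (a), for large $v$, we have $-y_0<Y_{kl\omega}\le v_k+C/v$. So the negative tail contributes nothing when $y\ge y_0$, and $G_k(y)=0$ when $y>v_k+v^{-1/2}$.

*Step 3: the height near $v_k$.* Let $|y-v_k|\le v^{-1/2}$ and $t=v(y-v_k)$. The normal hazard is $v+O(1)$ on this range, so $p(v_k)/p(y)=\{1+o(1)\}e^t$ uniformly. Consequently

$$G_k(y)=\{1+o(1)\}\,h\alpha\sum_{l:\,c_{kl}>0}X_l\,\psi\Big(t-\log\frac{X_l}{c_{kl}}\Big),\qquad \psi(s)=\frac{e^s}{2d}\,\#\{\omega:\epsilon\langle\omega,Z-z_0\rangle\ge s\}.$$

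We have $\psi(s)=e^s$ for $s\le-\Delta$ and $\psi(s)=0$ for $s>\Delta$. For $-\Delta<s\le\Delta$,

$$\psi(s)\le e^\Delta\{1-1/(2d)\}\le e^{-\Delta},$$

because $\Delta\le1/(4d)$. Thus $\psi\le e^{-\Delta}$ everywhere, and (b) gives $G_k(y)\le\{1+\tau/8+o(1)\}he^{-\Delta}$ for every guess.

By (a) and (c), some guess $k$ satisfies $(1-\tau/8)X_l\le c_{kl}\le X_l$ for all large $l$. For this guess and $t=-\Delta$,

$$G_k(y)\ge\{1+o(1)\}\,he^{-\Delta}\alpha\sum_{l\text{ large}}c_{kl}\ge\{1-\tau/4-o(1)\}he^{-\Delta}.$$

The $N$ ranges $|y-v_k|\le v^{-1/2}$ are disjoint subsets of $I$, so Step 2 completes the proof. □

A probe is highest when $Z$ is at its center. By tuning the heights, we can make it trigger BH only when $Z$ is near that center.

**Lemma 3.** *Suppose that $H\ge1$ and $\|A\|_1\le H$ almost surely. Then*

$$W_d(q)\ge q\int_K\Lambda^*\,d\gamma,\qquad K=\Big\{z\in[-H,H]^d:\ q\Lambda^*(z)\le\frac1{32dH^2}\Big\}.$$

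*Proof.* Assume that the compact set $K$ is nonempty, and put $\epsilon=1/(8dH)$. Distances in this proof are taken in $\|\cdot\|_\infty$. For $0\le x\le1$, the functions $\log\Lambda_x$ and $\log\Lambda^*$ are $H$-Lipschitz. Hence $q\Lambda_x$ is $(\epsilon/4)$-Lipschitz on $K$.

Fix $\delta\in(0,1)$ and a $\delta$-net $z_1,\dots,z_{j_*}\in K$ of $K$. By continuity there are distinct $x_j\in(0,1)$ with $\Lambda_{x_j}(z_j)\ge(1-\delta)\Lambda^*(z_j)$. Set

$$h_j=1-q\Lambda_{x_j}(z_j)+3\epsilon\delta\in[31/32,\,11/8],\qquad \Psi_j(z)=h_je^{-\epsilon\|z-z_j\|_\infty}+q\Lambda_{x_j}(z).$$

For $z\in K$ and $s=\|z-z_j\|_\infty$, we have $\epsilon s\le1/(4d)$ and so $7\epsilon s/8\le1-e^{-\epsilon s}\le\epsilon s$. It follows that $3\epsilon\delta-2\epsilon s\le\Psi_j(z)-1\le3\epsilon\delta-\epsilon s/2$. In particular,

$$\Psi_j(z)\ge1+\epsilon\delta\ \text{ if }s\le\delta,\qquad \Psi_j(z)\le1-\epsilon\delta\ \text{ if }s\ge8\delta. \tag{10}$$

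Choose $\tau>0$ with $(j_*+1)\tau<\epsilon\delta/2$. For each $j$, use a probe with center $z_j$, height $h_j$, slope $\epsilon$ and location $x_jU$, tuned by Lemma 2. Denote its curve by $G^{(j)}$ and its interval by $I_j$. The intersection $\mathcal E$ of the events from Lemma 2 is independent of $Z$ and has probability at least $1-\delta$.

Let $\pi_0$ be one minus the total weight, so that $\pi_0\to1$ as $U\to\infty$. Define

$$G^{(0)}(y)=\frac{q\pi_0\,\mathbb P(|T^U|\ge y\mid Z)}{p(y)},\qquad \overline G=\sum_{j=0}^{j_*}G^{(j)}.$$

Fix $U$ so large that (2) holds and the $I_j$ are disjoint subsets of $[0,U]$. By Lemma 1 we may also require that, for $Z\in K$, we have $G^{(0)}\le1/2$ on $[0,U]$ and $|G^{(0)}-q\Lambda_{x_j}(Z)|\le\tau$ on $I_j$. On $\mathcal E\cap\{Z\in K\}$ we then have

$$\overline G\le\tfrac34\ \text{ on }[0,U]\setminus\bigcup_jI_j,\qquad \Big|\sup_{I_j}\overline G-\Psi_j(Z)\Big|<\frac{\epsilon\delta}2. \tag{11}$$

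In the model of size $m$, let $\widehat G(y)=q\,\#\{i:|T_i|\ge y\}/\{mp(y)\}$, and let $\widehat G^{(0)}$ be the part due to the nulls. Apply the Glivenko–Cantelli theorem to each of the finitely many null loadings. As $m\to\infty$, it gives $\widehat G\to\overline G$ and $\widehat G^{(0)}\to G^{(0)}$ uniformly on $[0,U]$, almost surely.

If $\widehat G(y)\ge1$ for some $y$, the step-up rule gives $R\ge\#\{i:|T_i|\ge y\}\ge1$. The cutoff $\widehat y=p^{-1}(qR/m)$ then satisfies

$$\widehat y\le y,\qquad \widehat G(\widehat y)=1,\qquad \mathrm{FDP}=\widehat G^{(0)}(\widehat y).$$

On $\mathcal E\cap\{Z\in K\}$, some $z_j$ is within $\delta$ of $Z$. So (10) and (11) show that, for all large $m$, BH makes a rejection and $\widehat y\le U$. They also force $\widehat y$ to lie in an interval $I_j$ with $\|Z-z_j\|_\infty<8\delta$. Hence, almost surely on this event,

$$\liminf_{m\to\infty}\mathrm{FDP}\ge(1-\delta)e^{-16H\delta}q\Lambda^*(Z)-\delta.$$

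Apply Fatou's lemma and let $\delta\downarrow0$. □

It remains to choose $A$ so that many of the laws $Q_x$ can be told apart while their densities stay moderate. We use independent copies of a spiked Wigner model just below its detection threshold. The cycle statistics in the proof go back to Aizenman, Lebowitz and Ruelle [1987]; see Banerjee and Ma [2018] for their use in spiked models.

**Lemma 4.** *There is a universal integer $C_0\ge100$ with the following property. Let $S\ge2$ and $M\ge1$ be integers, and put $r=C_0M^2$. For some $d_0$ with $100\le d_0\le re^{25S}$, there is a symmetric, finitely supported $A\in[-1,1]^{d_0}$ such that:*

*(i) $\int\Lambda_x^2\,d\gamma\le e^{2rS}$ for $0\le x\le1$;*

*(ii) there are $\lfloor S/2\rfloor M$ disjoint Borel sets $B_\nu$ and points $x_\nu\in(0,1]$ with $Q_{x_\nu}(B_\nu)\ge3/4$.*

*Proof.* Put $k_j=16^j$, $k_*=2k_S$, $n=k_*^4$ and $d_0=r\binom n2$. Then $d_0\le r2^{8+32S}\le re^{25S}$. Index the coordinates by the edges of $r$ disjoint complete graphs on $n$ vertices each. Give every vertex $i$ an independent uniform sign $\zeta_i$, take one further independent sign $\chi$, and set

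$$A_{ii'}=e^{-1/k_S}\chi\zeta_i\zeta_{i'}/\sqrt n.$$

Parametrize $x\in(0,1]$ by $t\ge1/k_S$ through $xe^{-1/k_S}=e^{-t}$.

*The second moment.* For an independent copy $A'$ of $A$, we have $\int\Lambda_x^2\,d\gamma=\mathbb Ee^{x^2\langle A,A'\rangle}$. The exponent is distributed as

$$\chi e^{-2t}\sum_{g=1}^r(V_g^2-1)/2,$$

where the $V_g$ are independent sums of $n$ uniform signs, divided by $\sqrt n$. If $\chi=-1$, the exponential is at most $e^{r/2}$. If $\chi=1$, use the sub-Gaussian bound $\mathbb Ee^{\kappa V_g^2/2}\le(1-\kappa)^{-1/2}$ for $0\le\kappa<1$, together with $1-e^{-2t}\ge1/k_S$. The conditional expectation is then at most $k_S^{r/2}=4^{rS}$. This proves (i).

*Cycle statistics.* Consider one of the $r$ graphs. For even $k\in[4,k_*]$, let $\Xi_k(z)$ be $n^{k/2}$ times the average of $z_\Gamma=\prod_{ii'\in\Gamma}z_{ii'}$ over all cycles $\Gamma$ of length $k$. Multiplying each $z_{ii'}$ by $\chi\zeta_i\zeta_{i'}$ leaves every such product unchanged. Under $Q_x$ we may therefore compute as if all $d_0$ coordinates were iid $N(\mu,1)$, with $\mu=e^{-t}/\sqrt n$. In particular, $\mathbb E\Xi_k=e^{-kt}$.

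Edge-disjoint cycles give independent products. If cycles of lengths $k,k'$ share $f\ge1$ edges, then

$$0\le n^{(k+k')/2}\operatorname{Cov}(z_\Gamma,z_{\Gamma'})\le n^{(k+k')/2}\mu^{k+k'-2f}(1+\mu^2)^f\le3n^f.$$

Fix $\Gamma$, and generate $\Gamma'$ from a uniform sequence of $k'$ distinct vertices. Any $j$ entries take prescribed values with probability at most $2n^{-j}$. The event $\Gamma'=\Gamma$ requires $k=k'$ and has probability at most $4kn^{-k}$.

If $\Gamma'\ne\Gamma$, any shared edges form $c\ge1$ vertex-disjoint paths with $f+c$ vertices in total. A path is specified by its starting position in each cycle, its length and its direction. There are thus at most $(2k_*^3)^c$ patterns with $c$ paths, and each has probability at most $2n^{-f-c}$. Hence

$$0\le\operatorname{Cov}(\Xi_k,\Xi_{k'})\le12k\,\mathbf 1\{k=k'\}+6\sum_{c\ge1}(2/k_*)^c\le12k\,\mathbf 1\{k=k'\}+24/k_*.$$

It follows that $\operatorname{Var}(\sum_kb_k\Xi_k)\le18\sum_kkb_k^2$ for all real $b_k$.

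For $1\le j\le S$, let $D_j$ be the average of $\Xi_k$ over the $k_j/2$ even integers $k\in(k_j,2k_j]$ and over the $r$ graphs. Under every $Q_x$,

$$\operatorname{Var}\Big(\sum_jb_jD_j\Big)\le\frac{72}r\sum_jb_j^2. \tag{12}$$

Let $\mu_j(t)$ be the mean of $D_j$. For $1/k_j\le t\le2/k_j$,

$$\mu_i(t)\ge\tfrac34\ \ (i<j),\qquad \mu_i(t)\le\tfrac14\ \ (i>j),\qquad -\mu_j'(t)\ge e^{-4}k_j. \tag{13}$$

*The disjoint sets.* For even $j\le S$ and $0\le l<M$, put $t_{jl}=(1+l/M)/k_j$. Call a set $\{a2^s+1,\dots,(a+1)2^s\}\subset\{1,\dots,S\}$, with integers $a,s\ge0$, a dyadic interval. Define $B_{jl}$ by two requirements:

- $|D_j-\mu_j(t_{jl})|<e^{-4}/(2M)$;
- for every dyadic interval $I$ with $1\le\operatorname{dist}(j,I)\le4|I|$, the average of $D_i$ over $I$ is above $1/2$ if $I$ lies to the left of $j$, and below $1/2$ if $I$ lies to the right.

At most eight intervals of each length are involved. By (12), (13) and Chebyshev's inequality, the complement of $B_{jl}$ has probability at most

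$$\frac{288e^8M^2}r+\sum_{s\ge0}\frac{8\cdot16\cdot72}{r2^s}\le\frac14$$

under the law with parameter $t_{jl}$, provided $C_0$ is large.

Sets with the same $j$ are disjoint by the last inequality in (13). For even $j<j'$, choose $s\ge0$ with $2^{s+1}\le j'-j<2^{s+2}$. Some dyadic interval of length $2^s$ lies strictly between $j$ and $j'$. The sets $B_{jl}$ and $B_{j'l'}$ impose opposite conditions on it, so they are disjoint. □

We can now state and prove the lower bound.

**Theorem 1.** *There is a universal $c>0$ such that, for all $d\ge1$ and $0<q\le1/e$,*

$$W_d(q)\ge c\,q\sqrt{L\min\{L,\ \log(e+d/L)\}}. \tag{14}$$

*Moreover, if $L\ge7$, models with equicorrelated nulls give*

$$W_1(q)\ge q\sqrt{\{L-\log(64L)\}/\pi}. \tag{15}$$

*Proof.* For (15), take $H=\sqrt{2L}$ and let $A$ be uniform on $\{-H,H\}$. For $|z|\le H$ we have $e^{z^2/2}/2\le\Lambda^*(z)\le e^{z^2/2}$. Hence $K$ contains the interval $\{z:z^2/2\le L-\log(64L)\}$, and $\Lambda^*\phi\ge1/(2\sqrt{2\pi})$ there. Lemma 3 gives (15). Reversing the sign of each null with negative loading changes no p-value and makes the nulls equicorrelated.

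For (14), note that $W_d$ is nondecreasing in $d$, and that a single null gives $W_d(q)\ge q$. Put $c_1=1/(8C_0)$. If $\ell<2/c_1$, these two facts and (15) prove the claim.

Otherwise $L\ge\ell\ge1600$. Apply Lemma 4 with

$$S=\lfloor c_1\ell\rfloor\ge2,\qquad M=\big\lfloor\sqrt{c_1L/S}\big\rfloor\ge1.$$

Then $2rS\le L/4$ and $d_0\le Le^{\ell/20}\le L(e^\ell-e)\le d$. We use Lemma 3 in dimension $d_0$, with $H=d_0$.

By (8), $\Lambda^*\le2\sum_{i=0}^H\Lambda_{i/H}$. Lemma 4(i) and the Cauchy–Schwarz inequality give $\int\Lambda^*\,dQ_x\le4d_0e^{L/4}$ for $0\le x\le1$. Each coordinate has second moment at most $2$ under $Q_x$. Markov's inequality now yields

$$Q_x(K^c)\le\frac2{d_0}+128\,d_0^4e^{-3L/4}\le\frac1{50}+128L^4e^{-11L/20}\le\frac14.$$

Since the $B_\nu$ are disjoint,

$$\frac{W_d(q)}q\ge\int_K\Lambda^*\,d\gamma\ge\sum_\nu Q_{x_\nu}(B_\nu\cap K)\ge\frac{\lfloor S/2\rfloor M}2\ge c\sqrt{L\ell}.\qquad\square$$

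**Remark 1 (Nonsingular correlation matrices).** The perturbation in Lei [2026a, Remark 1] applies here. In a fixed model, replace each nonnull $T_i$ by $\theta_i+\sqrt{1-\eta^2}(T_i-\theta_i)+\eta\zeta_i$, with fresh independent standard normals $\zeta_i$. The new model lies in $\mathcal C_d$ and has a positive definite correlation matrix. Almost surely no original p-value equals a BH critical value, so bounded convergence recovers the original FDR as $\eta\downarrow0$. Theorem 1 therefore holds with the supremum restricted to positive definite $\Sigma$.

## 3 Upper bound for models with $d$ null factors

This section shows that Theorem 1 is sharp. The bound also records the effect of the number of hypotheses.

**Theorem 2.** *There is a universal $C$ with the following property. Consider a model in $\mathcal C_d$ with $m$ hypotheses, and put $D=\min(d,\log m)$. For $0<q\le1/e$,*

$$\mathrm{FDR}(\mathrm{BH}_q)\le\frac C\sigma\,q\sqrt{L\min\{L,\ \log(e+D/L)\}}. \tag{16}$$

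*Moreover, with $u_q=p^{-1}(q)$,*

$$\mathrm{FDR}(\mathrm{BH}_q)\le q\Big\{\frac32+\frac{u_q}{\sqrt{2\pi}}+\frac{\sqrt d+\sqrt{2L}-u_q}{\sigma\sqrt{2\pi}}\Big\}. \tag{17}$$

Inequalities (14) and (16) give (3). Since $u_q\sim\sqrt{2L}$, inequalities (15) and (17) give (4).

The proof uses the Ornstein–Uhlenbeck semigroup

$$\mathcal O_tf(z)=\mathbb Ef\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big),$$

which satisfies $\mathcal O_t\Lambda_x=\Lambda_{xe^{-t}}$. We need the following standard facts [Bakry, Gentil and Ledoux, 2014]. The semigroup is symmetric on $L^2(\gamma)$, with Dirichlet form $\int|\nabla f|^2\,d\gamma$. With $\operatorname{Ent}f=\int f\log(f/\int f\,d\gamma)\,d\gamma$,

$$\operatorname{Var}(\mathcal O_tf)\le e^{-2t}\operatorname{Var}f,\qquad \operatorname{Ent}(\mathcal O_tf)\le e^{-2t}\operatorname{Ent}f,\qquad \frac d{dt}\operatorname{Ent}(\mathcal O_tf)=-\int\frac{|\nabla\mathcal O_tf|^2}{\mathcal O_tf}\,d\gamma.$$

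We use the entropy statements only for bounded $f$ that are bounded below by a positive constant. Below, integrals with no stated measure are against $\gamma$, and $C$ denotes universal constants.

**Lemma 5.** *Let $0\le g\le e^L$, $0<\eta\le1$ and $t_0>0$. Then*

$$\int_{t_0}^\infty\!\!\int|\partial_t\mathcal O_tg|\,\mathbf 1\{\mathcal O_tg>\eta\}\,d\gamma\,dt\le C\sqrt{\{L+\log(1/\eta)\}\{1+\log_+(1/t_0)\}}\int g.$$

*Proof.* Put $\mu=\int g$, $g_t=\eta+\mathcal O_tg$ and $E(t)=\operatorname{Ent}g_t$. Then

$$E(0)\le\int(\eta+g)\log(1+g/\eta)\le\mu\{1+\log(1+e^L/\eta)\}. \tag{18}$$

Let $I(t)$ be the inner integral in the statement. Fix $t>0$, and put $\psi=\operatorname{sign}(\partial_tg_t)\mathbf 1\{\mathcal O_tg>\eta\}$. By symmetry of the semigroup, for $0<s<t$,

$$I(t)=-\int\langle\nabla\mathcal O_s\psi,\nabla g_{t-s}\rangle,\qquad \frac d{ds}\int g_{t-s}(\mathcal O_s\psi)^2=-2\int g_{t-s}|\nabla\mathcal O_s\psi|^2.$$

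Since $g_t\le2\mathcal O_tg$ wherever $\psi\ne0$, the second identity gives

$$\int_0^{t/2}\!\!\int g_{t-s}|\nabla\mathcal O_s\psi|^2\,d\gamma\,ds\le\frac12\int g_t\psi^2\le\mu.$$

Integrate the first identity over $0<s<t/2$ and apply the Cauchy–Schwarz inequality. This yields

$$I(t)\le\frac2t\sqrt{\mu\{E(t/2)-E(t)\}}.$$

Because $E(t/2)\le e^{-t}E(0)$, we get $\int_1^\infty I(t)\,dt\le4\sqrt{\mu E(0)}$. If $t_0<1$, then $\int_{t_0}^1\{E(t/2)-E(t)\}\,dt/t\le E(0)\log2$. A second use of Cauchy–Schwarz gives

$$\int_{t_0}^1I(t)\,dt\le2\sqrt{\mu E(0)\log(1/t_0)}.$$

Now use (18). □

To pass from bounded functions to truncated ones, we decompose the mass according to the time at which it enters the truncated function. This is in the spirit of the filling scheme of Chacon and Ornstein [1960].

**Lemma 6.** *Let $f\ge0$ with $\int f\le1$. Let $0<\delta\le L^{-1/2}$ and $\kappa=\log\{e/(\delta\sqrt L)\}$. Then*

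$$\int\min\Big\{e^L,\ \sup_{n\ge0}\mathcal O_{n\delta}f\Big\}\le C\sqrt{\kappa(L+\kappa)}.$$

*Proof.* Put $u_n=\min(e^L,\mathcal O_{n\delta}f)$ for $n\ge0$, and $u_n=0$ for $n<0$. The functions $g_n=u_n-\mathcal O_\delta u_{n-1}$ satisfy $0\le g_n\le e^L$ and $\sum_n\int g_n\le1$. Let $N=\lceil\{L+\log(1/\delta)\}/\delta\rceil$ and $\eta=1/N$. Then

$$u_n=\mathcal O_{N\delta}u_{n-N}+\sum_{k=0}^{N-1}\mathcal O_{k\delta}g_{n-k}\le\mathcal O_{N\delta}u_{n-N}+1+\sum_{j\ge0}\sup_{k\ge0}(\mathcal O_{k\delta}g_j-\eta)_+. \tag{19}$$

For the first term on the right, observe that

$$\frac\delta2\operatorname{Var}u_n\le\|u_n\|_2^2-\|\mathcal O_\delta u_n\|_2^2,\qquad \|u_n\|_2^2-\|\mathcal O_\delta u_{n-1}\|_2^2\le2e^L\int g_n.$$

Summing over $n$ gives $\sum_n\operatorname{Var}u_n\le4e^L/\delta$. Since $\int u_n\le1$,

$$\int\sup_n\mathcal O_{N\delta}u_n\le1+\Big(e^{-2N\delta}\sum_n\operatorname{Var}u_n\Big)^{1/2}\le3.$$

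For the last term in (19), put $k_0=\lceil\sqrt L\rceil$. Pointwise,

$$\sup_k(\mathcal O_{k\delta}g_j-\eta)_+\le\sum_{k=0}^{k_0}\mathcal O_{k\delta}g_j+\int_{k_0\delta}^\infty|\partial_t\mathcal O_tg_j|\,\mathbf 1\{\mathcal O_tg_j>\eta\}\,dt.$$

We have $\log N\le C(L+\kappa)$ and $1+\log_+\{1/(k_0\delta)\}\le\kappa$. By Lemma 5, the right side has integral at most $C\sqrt{\kappa(L+\kappa)}\int g_j$. Sum over $j$. □

*Proof of Theorem 2.* We may assume that $\mathcal H_0$ is nonempty. For $i\in\mathcal H_0$, let $F_i(t)=\mathbb P(P_i\le t\mid Z)$. For $0\le y\le y'$,

$$\frac{F_i(p(y))}{p(y)}\le\int_y^{y'}\{f_{a_i,x}(Z)+f_{a_i,-x}(Z)\}\frac{\phi(x)}{p(y)}\,dx+\frac{F_i(p(y'))}{p(y')}. \tag{20}$$

Put $y_1=p^{-1}(1/m)$, $y_2=p^{-1}(q/m)$ and $\rho=\sqrt d+\sqrt{2L}$. By (6) and Gaussian concentration,

$$y_1\le\sqrt{2\log m},\qquad y_2-y_1\le\sqrt{2L},\qquad \mathbb P(|Z|>\rho)\le q.$$

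As in the proof of Wei [2026, Theorem 3.3], we treat small and large rejection counts separately.

*At most $1/q$ rejections.* Let $R_i$ be the rejection count after $P_i$ is set to zero. By the usual leave-one-out property of BH [see Lei, 2026a, proof of Theorem 2], $H_i$ is rejected if and only if $P_i\le qR_i/m$, and in that case $R=R_i$. By (2), $P_i$ and $R_i$ are independent given $Z$. Therefore

$$\mathbb E[\mathrm{FDP}\,\mathbf 1\{R\le1/q\}]\le\frac qm\sum_{i\in\mathcal H_0}\mathbb E\sup_{q/m\le t\le1/m}\frac{F_i(t)}t.$$

By (7), as in Wei [2026, (3.6)],

$$\mathbb E\sup_{y_1\le x\le y_2}f_{a_i,\pm x}(Z)=\int_{\mathbb R}\sup_{y_1\le x\le y_2}\frac1{s_i}\phi\Big(\frac{w-|a_i|x}{s_i}\Big)dw=1+\frac{|a_i|(y_2-y_1)}{s_i\sqrt{2\pi}}.$$

Using (20) with $y'=y_2$, we obtain

$$\mathbb E[\mathrm{FDP}\,\mathbf 1\{R\le1/q\}]\le q(2+\sqrt L/\sigma). \tag{21}$$

*More than $1/q$ rejections.* Define

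$$V_j=\#\{i\in\mathcal H_0:P_i\le2^j/m\},\qquad \mathcal M=\sup_{1/m\le t\le1}\frac1{mt}\sum_{i\in\mathcal H_0}F_i(t).$$

If $2^{j-1}<qR\le2^j$ with $j\ge1$, then $\mathrm{FDP}\le2qV_j/2^j$. Also $\mathbb E(V_j\mid Z)\le2^j\mathcal M$. The nulls are independent given $Z$, so

$$\mathbb E|V_j-\mathbb E(V_j\mid Z)|\le(\mathbb EV_j)^{1/2}\le2^{j/2}.$$

Summing these deviations over $j$ gives

$$\mathbb E[\mathrm{FDP}\,\mathbf 1\{R>1/q\}]\le\mathbb E\min(1,2q\mathcal M)+5q.$$

Define $\Lambda_x$ by taking $A$ to be a uniformly chosen null loading, multiplied by an independent uniform sign. By (7) and (20) with $y'=y_1$,

$$\mathcal M\le\frac1\sigma\sup_{0\le x\le y_1}\Lambda_x(Z)+\sum_{i\in\mathcal H_0}F_i(1/m).$$

The last sum has mean at most one. Hence

$$\mathbb E[\mathrm{FDP}\,\mathbf 1\{R>1/q\}]\le7q+\frac{2q}\sigma\int\min\Big\{e^L,\sup_{0\le x\le y_1}\Lambda_x\Big\}. \tag{22}$$

We now discretize $x$. Put $\delta=1/(8\sqrt{D+L})$ and $x_n=y_1e^{-n\delta}$. Suppose that $|z|\le\rho$, $x_{n+1}\le x\le x_n$, and $\lambda_x(a,z)>1$ for some $a$ in the support of $A$. Then $x|a|<2\rho$, and also $x|a|\le y_1$. Together these give $x|a|\le4\sqrt{D+L}$, so that

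$$(x_n-x_{n+1})|a|\le2\delta x|a|\le1.$$

Apply (8) to such $a$, and bound the remaining terms by one. For $|z|\le\rho$ this gives

$$\sup_{0\le x\le y_1}\Lambda_x(z)\le1+4\sup_{n\ge0}\mathcal O_{n\delta}\Lambda_{y_1}(z).$$

The region $|z|>\rho$ contributes at most one to the integral in (22). By Lemma 6, that integral is at most $C\sqrt{\kappa(L+\kappa)}$, where

$$\kappa=\log\big(8e\sqrt{1+D/L}\big)\le4\log(e+D/L).$$

If $\log(e+D/L)\le L$, then (21) and (22) prove (16). In the other case, (16) follows from Wei's bound (1).

*Proof of (17).* We adapt the calculation in Lei [2026a, Theorem 2]. Bound the FDP by one on $\{|Z|>\rho\}$, and use the leave-one-out argument on the complement:

$$\mathrm{FDR}\le q+\frac qm\sum_{i\in\mathcal H_0}\mathbb E\Big[\mathbf 1\{|Z|\le\rho\}\sup_{0<t\le q}\frac{F_i(t)}t\Big].$$

For $t\le q$, the ratio $F_i(t)/t$ is an average of $(f_{a_i,x}+f_{a_i,-x})/2$ over $x\ge u_q$. Note that $u_q\le\rho$. By (7) and symmetry, each expectation is at most

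$$\int_{-\infty}^\rho\sup_{x\ge u_q}\frac1{s_i}\phi\Big(\frac{w-|a_i|x}{s_i}\Big)dw\le\frac12+\frac{\rho-|a_i|u_q}{s_i\sqrt{2\pi}}.$$

Write $\rho-|a_i|u_q=(\rho-u_q)+(1-|a_i|)u_q$. Since $s_i\ge\sigma$ and $s_i\ge1-|a_i|$, inequality (17) follows. □

## 4 Discussion

Within the class (2), the worst-case inflation factor has two transitions. It stays of order $\sqrt L$ until $d$ reaches order $L$. It then grows like $\sqrt{L\log(d/L)}$, and it saturates at order $L$ once $d$ is a power of $1/q$.

The nonnull block in our examples uses many Gaussian variables besides $Z$. For this reason (4) is compatible with the constant $1/(2\sqrt\pi)$ of Lei [2026b] and Wei [2026], who impose the factor structure on every statistic. With one null factor, removing that restriction from the nonnulls multiplies the leading term by exactly two.

The examples are tuned to the level $q$ and have very many hypotheses. Theorem 2 shows that a large $m$ is unavoidable in this class. Whatever the number of factors, an FDR of order $qL$ requires $m\ge\exp(q^{-c})$ for some $c>0$.

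Two questions remain open. We have identified the leading constant only for $d=o(L)$. We also do not know whether the upper bound in (3) holds with a constant independent of $\sigma$, that is, when the nulls may have no independent noise.
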